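# WHEN A CAUSAL ORDER CAN BE READ FROM THE JOINT FISHER MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Fisher matrix, or expected negative score Jacobian, of a nonlinear additive noise model with equal-variance Gaussian noise need not determine a causal order. When it does determine one, can the order be extracted? For the unrestricted class we give a complete answer. The orders that a matrix allows are described exactly by lower bounds on its Schur pivots. An $O(d^3)$ algorithm decides whether all models with that matrix share a valid order, and returns one when they do. It eliminates roots from the inverse matrix. The existing leaf-first rule can reverse $d-3$ of $d$ edges on a matrix that determines the order. We then examine two remedies for lost information: restricting the model and adding a statistic. Both make extraction intractable. If nodes have at most two parents, or if the covariance matrix is also supplied, no polynomial-time rule recovers every determined order unless NP = RP. The two-parent result holds for sparse matrices with condition number below 100, and the number two cannot be lowered.

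## 1 INTRODUCTION

Take four independent standard Gaussian noises and set

$$X_1=\epsilon_1,\qquad X_2=\tfrac12X_1+\epsilon_2,\qquad X_3=X_2+\epsilon_3,\qquad X_4=(X_3-X_2)^2+\epsilon_4 .$$

The Fisher matrix has diagonal $(5/4,6,5,1)$. Score-Schur Topological Sort (SSTS) repeatedly declares the smallest diagonal entry a leaf and eliminates it (Wu & Xie, 2026; Anonymous, 2027). Here it removes $X_4$ correctly and then removes the root $X_1$. Lost information does not explain this error: every equal-variance model with this matrix admits the order $(1,2,3,4)$.

Anonymous (2027) shows that information can be lost, by giving two chains with opposite orders and the common matrix $\operatorname{diag}(5,5,1)$. That paper concludes that a guarantee needs a smaller model class or a richer input. Its counterexample defeats all rules equally, so it cannot separate a limitation of the matrix from a limitation of the rule. We ask which matrices determine an order, and how much computation is needed to find it.

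The answer depends on the class and the input, as Table 1 shows.

**Table 1: Recovering the order whenever the input determines it.**

| Input | Model class | Complexity | Result |
|---|---|---|---|
| Fisher matrix | unrestricted | $O(d^3)$ | Theorem 4.1 |
| Fisher matrix | at most one parent | polynomial | Proposition 5.4 |
| Fisher matrix | at most two parents | not polynomial unless NP = RP | Corollary 5.3 |
| Fisher and covariance matrices | unrestricted | not polynomial unless NP = RP | Corollary 5.3 |

The first row rests on a description of every order that a matrix allows (Theorem 3.1) and of every matrix that determines an order (Theorem 3.2). In the last two rows, the order remains easy to compute from the Fisher matrices of successive marginals. The hardness comes from keeping only joint averages.

## 2 MODEL, INPUTS, AND EXTRACTION TASK

**Model.** Let $\mathcal G$ be a directed acyclic graph (DAG) on $[d]$, and let

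$$X_j=f_j(X_{\mathrm{pa}(j)})+\epsilon_j,\qquad \epsilon_j\overset{\rm iid}{\sim}\mathcal N(0,\sigma^2).\tag{1}$$

We use the class $\mathfrak M_d$ of Anonymous (2027). Mechanisms are $C^2$, each edge $i\to j$ has $0<\mathbb E(\partial_if_j)^2<\infty$, and the integrability and boundary conditions of that paper's Assumption A.3 hold. An order lists the nodes. It is *valid* if parents precede children.

**The matrix.** For the joint density $p$, put $F=\mathbb E[-\nabla^2\log p(X)]$. Differentiating the Gaussian factorization gives

$$\sigma^2F=\sum_j\mathbb E\big[(e_j-\nabla f_j)(e_j-\nabla f_j)^\top\big]=A^\top A+\sum_jC_j,\tag{2}$$

because each term $\epsilon_j\nabla^2f_j$ has mean zero. Row $j$ of $A$ is $(e_j-\mathbb E\nabla f_j)^\top$, and $C_j=\operatorname{Cov}(\nabla f_j)$ is the gradient covariance identified by Anonymous (2027). In particular $F_{ii}\ge\sigma^{-2}$, with equality exactly at leaves (Xu et al., 2024). Thus $F$ reveals $\sigma$. We rescale so that $\min_iF_{ii}=\sigma=1$.

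**Compatible and safe orders.** Fix a model class and an input. A model of the class *fits* if it produces that input. The input is *realizable* if some model fits. An order is *compatible* if it is valid for some fitting model, and *safe* if it is valid for all of them. A realizable input *determines an order* if a safe order exists. These are precisely the inputs on which a rule can be guaranteed correct. Sections 3 and 4 use the class $\mathfrak M_d$ and the input $F$.

**Pivots.** For $K\succ0$ and $i\notin P$, let $v_K(i\mid P)=K_{ii}-K_{iP}K_{PP}^{-1}K_{Pi}$. This conditional variance has two standard variational forms:

$$v_K(i\mid P)=\min_{\substack{x_i=1\\ \operatorname{supp}x\subseteq P\cup\{i\}}}x^\top Kx,\qquad \frac1{v_K(i\mid P)}=\min_{\substack{x_i=1\\ x_P=0}}x^\top K^{-1}x.\tag{3}$$

It increases with $K$ and decreases with $P$. Write $v=v_{F^{-1}}$.

Let $\omega$ be an order and $P_i$ the set of predecessors of $i$. There is a unique factorization

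$$F=R^\top\operatorname{diag}(\lambda)R=\sum_i\lambda_i\rho_i\rho_i^\top,\qquad \lambda_i=1/v(i\mid P_i),\tag{4}$$

whose rows $\rho_i^\top$ equal 1 at $i$ and vanish after $i$. The *pivots* $\lambda_i$ are the diagonal entries met by Schur elimination from the last node to the first.

Call $\omega$ *admissible* if every $\lambda_i\ge1$, and call $i$ *slack* if $\lambda_i>1$. The DAG $\mathcal G_\omega$ has an edge $i\to j$ whenever $i\ne j$ and $R_{ji}\ne0$. It is computed from $F$ and need not be the causal graph.

## 3 THE PIVOTS DESCRIBE EVERY COMPATIBLE ORDER

We first find the orders that some model supports. We then decide when the fitting models agree on one.

### 3.1 Which Orders a Matrix Allows

**Theorem 3.1 (Compatible orders).** *Let $F\succ0$ have minimum diagonal entry 1. An order is compatible if and only if it is admissible and its last node $l$ has $F_{ll}=1$. In that case it is valid for a fitting model that is linear except for a quadratic mechanism at $l$.*

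**What nonlinearity changes.** In a valid order of a linear model, every pivot equals 1. Nonlinearity turns all but the last of these equalities into inequalities and leaves no other constraint. For $\operatorname{diag}(5,5,1)$, both $(1,2,3)$ and $(2,1,3)$ pass the test. These are the two orders in the known counterexample.

**Proof idea.** The terms $C_j$ in Eq. 2 can only raise pivots. Conversely, one quadratic leaf can supply any positive semidefinite excess on the other nodes (Appendix B.1).

### 3.2 When the Fitting Models Agree

Let $\mathrm{nd}(i)$ contain all nodes except $i$ and its descendants in $\mathcal G_\omega$.

**Theorem 3.2 (Determined orders).** *Let $F$ be realizable and let $\omega$ be any admissible order. Then $F$ determines an order if and only if*

*(a) any two slack nodes are joined by a directed path in $\mathcal G_\omega$, and*

*(b) $v(j\mid\mathrm{nd}(i))>1$ for every edge $i\to j$ of $\mathcal G_\omega$.*

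*The safe orders are then exactly the topological orders of $\mathcal G_\omega$ in which each slack node is preceded only by its ancestors.*

**Two sources of ambiguity.** A slack node may have a nonlinear effect on any later node. If (a) fails, two such nodes can act on each other in either direction. If (b) fails, $j$ can move ahead of $i$ without pushing a pivot below 1. The theorem says that there is no third source, and that one factorization detects both.

**Proof idea.** A safe order forces all admissible orders to share one factorization. In the coordinates $RX$, only slack nodes can have children. This confines the edges of every fitting model (Appendix B.2).

**Corollary 3.3 (Two nonlinear branches lose the order).** *Suppose a model has two nodes not joined by a directed path, and each is a parent of some node $j$ whose $C_j$ is nonsingular on $\mathrm{pa}(j)$. Then its Fisher matrix does not determine an order.*

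For mechanisms $\sum_iw_{ij}\tanh(x_i)$, every non-leaf meets the condition on $C_j$, since no nontrivial combination of the functions $\tanh'(x_i)$ is constant. Anonymous (2027) uses this family in a matrix diagnostic. Any such model with two incomparable non-leaves is therefore already a counterexample to universal recovery. A rule may still succeed on that model, but it then fails on another with the same matrix.

## 4 ROOT-FIRST ELIMINATION IS OPTIMAL

Theorem 3.2 needs one admissible order to start from. Conditioning on more nodes only lowers $v$, so an admissible prefix can always be extended. This suggests eliminating from the front.

**Algorithm 1: Root-first extraction.** *Input:* a realizable $F$.

1. Start with $F^{-1}$. Repeatedly append a node with the smallest diagonal entry to $\omega$ and eliminate it by a Schur complement.
2. Compute the factorization in Eq. 4. If (a) or (b) fails, return "undetermined".
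3. Let $k_1,\dots,k_s$ be the slack nodes in the order $\omega$. Let $B_t$ contain $k_t$ and its ancestors in $\mathcal G_\omega$.
4. Return $B_1,\ B_2\setminus B_1,\dots,B_s\setminus B_{s-1}$, followed by the remaining nodes. Sort each group by $\omega$.

**Theorem 4.1 (Optimal extraction).** *Step 1 returns an admissible order. Algorithm 1 uses $O(d^3)$ arithmetic operations, returns a safe order whenever one exists, and otherwise returns "undetermined".*

**Optimality on each input.** Suppose any rule, with unlimited computation, is correct for all models with a given matrix. Then Algorithm 1 is correct for those models too. Leaf-first elimination lacks this property.

**Proposition 4.2 (Avoidable errors of SSTS).** *For each $d\ge4$ there is a model with $d$ edges whose Fisher matrix determines an order, while scalar, unregularized SSTS on the exact matrix reverses at least $d-3$ edges.*

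**Proof idea.** Lengthen the chain in the introduction. Removing its root lowers the next diagonal entry, so the first mistake propagates along the chain. Appendix B.3 proves both results.

## 5 A DETERMINED ORDER CAN BE HARD TO FIND

A smaller class or a larger input leaves fewer fitting models, so more orders become determined. We show that these additional orders cannot always be extracted efficiently.

### 5.1 Restricting the Number of Parents

**Theorem 5.1 (Two parents).** *Consider the models in $\mathfrak M_d$ with at most two parents per node. From a simple digraph $D$ with all indegrees and outdegrees in $\{1,2\}$, one can construct in polynomial time a matrix $F_D$ with the following properties.*

1. *Its compatible orders correspond bijectively to the Hamiltonian cycles of $D$. The cycle can be read from the order in polynomial time.*
2. *Each compatible order is the only valid order of some fitting model with quadratic mechanisms.*
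3. *Its entries lie in a fixed finite set of rationals, each row has at most eight nonzero entries, and its condition number is below 100.*

**Where the difficulty arises.** A nonzero $F_{ij}$ may come from an edge between $i$ and $j$ or from a common child. In a linear model, the child's row reveals its contribution to $F_{ij}$. A nonlinear child can have a parent with zero mean effect, which its row does not reveal. The limit on parents couples these hidden choices across the graph.

Every edge of our models has $\mathbb E(\partial_if_j)^2\ge1/300$. Recomputing the marginal matrix after each removal would therefore find every leaf with a constant margin.

**Proof idea.** The support of $F_D$ is a triangle-free graph with $2d-4$ edges, the most that two-parent models can explain. This tight count makes leaf removal trace a walk in $D$, and removal can finish only if the walk is a Hamiltonian cycle (Appendix B.4).

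### 5.2 Adding the Covariance Matrix

The covariance $\Sigma=\operatorname{Cov}(X)$ is the simplest further statistic, since it needs no score model. An *exactly-one system* is a collection of clauses, each with at most four Boolean literals. A solution makes exactly one literal true in each clause.

**Theorem 5.2 (Fisher and covariance matrices).** *From an exactly-one system one can construct in polynomial time rational matrices $(F,\Sigma)$ with polynomially bounded condition numbers, whose compatible orders in $\mathfrak M_d$ correspond bijectively to the solutions. The solution can be read from the order in polynomial time. Each compatible order is the only valid order of some fitting model with polynomial mechanisms.*

**Proof idea.** A valid order satisfies

$$v_{F^{-1}}(i\mid P_i)\le1\le v_\Sigma(i\mid P_i).\tag{5}$$

The left inequality requires enough predecessors, and the right one forbids too many. We use them to place one literal of each variable before a distinguished node, and to make that choice satisfy the clauses. A nonlinear root and leaf then realize both matrices exactly (Appendix B.5).

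### 5.3 Consequences for Extraction

**Corollary 5.3.** *In the setting of either Theorem 5.1 or Theorem 5.2:*

1. *Finding a compatible order for a realizable input is NP-hard.*
2. *Deciding whether a realizable input determines an order is coNP-hard.*
3. *Unless NP = RP, no randomized polynomial-time algorithm returns the valid order with probability at least $2/3$ on every input with exactly one compatible order.*

The third statement concerns inputs that have lost no information about the order. The next result shows that its parent bound is the smallest possible.

**Proposition 5.4 (One parent).** *For models with at most one parent per node, a polynomial-time algorithm decides whether a realizable $F$ determines an order, and returns a safe order if it does.*

Appendix B.6 proves both statements.

## 6 RELATED WORK

**Ordering from Score Information.** CaPS and FICO select leaves from Fisher diagonals and recompute them after each removal (Xu et al., 2024; Chen et al., 2025). Kang et al. (2026) work root-first using the Fisher information of many small marginals. SSTS keeps one joint matrix (Wu & Xie, 2026). The closest work is Anonymous (2027), which gives the three-variable counterexample, the error of a Schur update, and a sufficient condition for SSTS in terms of unknown marginals. Our conditions are necessary and sufficient, apply to all rules, and can be checked from $F$.

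**Direction of Elimination.** In linear equal-variance models, leaf-first elimination of the precision and root-first elimination of the covariance are both exact (Ghoshal & Honorio, 2018; Chen et al., 2019). Step 1 of Algorithm 1 is the latter recursion applied to $F^{-1}$, which is no longer the covariance. It is also the V-BLAST ordering, which Wolniansky et al. (1998) showed to maximize the smallest pivot. Selection from the other end is the sorted QR heuristic of that literature (see Wübben et al., 2003). The greedy step is therefore known. Our contribution is to identify its constraints with nonlinear causal realizability and to pass from admissible to safe orders. Shah et al. (2026) find a different separation between the two directions, for linear models with non-Gaussian losses.

**Hardness.** Structure learning is NP-hard in general (Chickering et al., 2004), but equal-variance models admit polynomial-time learning from data under regularity conditions (Gao et al., 2020). Our removal argument is related to the hardness of recognizing moral graphs (Verma & Pearl, 1993). Here the support of $F$ need not be a moral graph, and the numerical entries must also be realized. Montanari (2015) showed that reducing data to sufficient statistics can make parameter estimation intractable. Corollary 5.3 exhibits a similar effect for causal orders.

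## 7 DISCUSSION AND LIMITATIONS

**Exact and estimated matrices.** All results concern population inputs, and we report no experiments. Steps 2–4 of Algorithm 1 test exact equalities, so an estimated version would need separation assumptions. Step 1 is stable without them. If $aF\preceq\hat F\preceq bF$ with $a>0$, running it on $\hat F$ gives an order whose true pivots are all at least $a/b$, for every $d$ (Appendix B.3).

**Scope of the guarantees.** Optimality refers to guaranteed correctness. It does not rank rules on undetermined matrices drawn from a particular generator, where SSTS may do well. The hardness results are worst-case. We do not treat fixed parent bounds above two or monotone mechanisms.

## 8 CONCLUSION

The Schur pivots of a Fisher matrix describe exactly which causal orders it allows. Over the full nonlinear class, root-first elimination recovers an order whenever the matrix determines one. With a two-parent restriction or an added covariance matrix, the order can be uniquely determined and still be intractable to find.

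## A SUPPORTING RESULTS

Every model we construct has polynomial mechanisms, and the parents of a node are the variables that occur in its mechanism. Such models belong to $\mathfrak M_d$. All polynomial moments are finite because $X$ is a polynomial in Gaussian noise. On each coordinate line, $-\log p$ is a polynomial tending to $+\infty$, so boundary terms vanish. Integration over a leaf is Gaussian, commutes with differentiation, and leaves a model of the same kind.

**Lemma A.1 (Quadratic realization).** *Fix a DAG. Let $A$ have unit diagonal, with $A_{ji}=0$ for $i\notin\mathrm{pa}(j)\cup\{j\}$. Let $C_j\succeq0$ be supported on $\mathrm{pa}(j)\times\mathrm{pa}(j)$. Some model with unit noise and mechanisms of degree at most two has these $A$ and $C_j$. It has the edge $i\to j$ exactly when $i\ne j$ and $A_{ji}^2+(C_j)_{ii}>0$.*

*Proof.* Define the mechanisms in topological order. The parents of $j$ then have a known mean $m$ and covariance $S\succ0$. In the parent coordinates put

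$$Q=S^{-1/2}(S^{1/2}C_jS^{1/2})^{1/2}S^{-1/2},\qquad f_j(x)=-\sum_{i\in\mathrm{pa}(j)}A_{ji}x_i+\tfrac12(x-m)^\top Q(x-m).$$

Then $\mathbb E\,\partial_if_j=-A_{ji}$ and $\operatorname{Cov}(\nabla f_j)=QSQ=C_j$. Hence $\mathbb E(\partial_if_j)^2=A_{ji}^2+(C_j)_{ii}$. □

**Lemma A.2 (Edges allowed by an admissible order).** *Let $\min_iF_{ii}=1$ and let $\omega$ be admissible.*

*(i) Every topological order of $\mathcal G_\omega$ has the same $R$ and $\lambda$, and so is admissible.*

*(ii) Some fitting model contains all edges of $\mathcal G_\omega$ and an edge from each slack node to every later node.*

*Proof.* The matrix $R$ is unit triangular in every topological order of $\mathcal G_\omega$. Uniqueness of Eq. 4 gives (i).

For (ii), choose $l$ with $F_{ll}=1$. Since $F_{ll}=\lambda_l+\sum_{j\ne l}\lambda_jR_{jl}^2$, the node $l$ is not slack and has no children in $\mathcal G_\omega$. Move it to the end. This preserves the factorization, and no slack node loses a later node. Let $n_k$ count the nodes after $k$. Apply Lemma A.1 to the complete DAG of this order, with

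$$A=R,\qquad C_j=\sum_{k\text{ before }j}\frac{\lambda_k-1}{n_k}\,\rho_k\rho_k^\top .$$

Then $A^\top A+\sum_jC_j=F$, and $(C_j)_{kk}>0$ for each slack $k$ before $j$. □

## B DEFERRED PROOFS

### B.1 Proof of Theorem 3.1

Let $\omega$ be valid for a fitting model. Its last node is a leaf, so its diagonal entry is 1. If $x_i=1$ and $x_{P_i}=0$, then $(Ax)_i=1$, and Eq. 2 gives

$$x^\top Fx\ge1+\sum_jx^\top C_jx.\tag{6}$$

By Eq. 3, $\lambda_i\ge1$.

Conversely, suppose $\omega$ is admissible and ends at $l$ with $\lambda_l=F_{ll}=1$. Take $A=R$, $C_l=\sum_{i\ne l}(\lambda_i-1)\rho_i\rho_i^\top$, and all other $C_j=0$. Lemma A.1 gives the required model. □

### B.2 Proofs of Theorem 3.2 and Corollary 3.3

*Necessity.* Let $\omega^*$ be safe. By Lemma A.2(ii), it is a topological order of $\mathcal G_{\omega'}$ for every admissible $\omega'$. By Lemma A.2(i), all admissible orders then have the factorization of $\omega^*$. Hence every admissible order is topological for $\mathcal G_\omega$.

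For a slack node $k$, choose a topological order of $\mathcal G_\omega$ in which only ancestors precede $k$. Lemma A.2, applied to that order, gives a fitting model with edges from $k$ to all other non-ancestors. Thus only ancestors precede $k$ in $\omega^*$. So $\omega^*$ has the stated form, and (a) follows.

Suppose (b) fails at $i\to j$. List $\mathrm{nd}(i)$, then $j$, then the remaining nodes, sorting each group by $\omega$. The pivot of $j$ is at least 1 by assumption. Every other node $m$ follows all its parents in $\mathcal G_\omega$. By Eq. 3, its conditional variance is at most $\rho_m^\top F^{-1}\rho_m=1/\lambda_m\le1$. This order is admissible and puts $j$ before $i$, a contradiction.

*Sufficiency.* Assume (a) and (b). Take any fitting model and a valid order $\omega'$ of it. This order is admissible by Theorem 3.1.

Suppose $\omega'$ is not topological for $\mathcal G_\omega$, and let $j$ be its first node that precedes one of its parents $i$ in $\mathcal G_\omega$. The predecessor set $P$ of $j$ is closed under taking ancestors and omits $i$, so $P\subseteq\mathrm{nd}(i)$. Then $v(j\mid P)\ge v(j\mid\mathrm{nd}(i))>1$, a contradiction. Thus $\omega'$ is topological for $\mathcal G_\omega$.

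The vectors $t_m=R^{-1}e_m$ form the basis dual to $(\rho_m)$. Each $t_m$ equals 1 at $m$ and vanishes before $m$ in $\omega'$. Put $c_{jm}(x)=(e_j-\nabla f_j(x))^\top t_m$. Then $c_{mm}=1$, and $c_{jm}=0$ when $m$ follows $j$. By Eqs. 2 and 4,

$$\lambda_m=t_m^\top Ft_m=1+\sum_{j\ne m}\mathbb E\,c_{jm}^2 .$$

If $m$ is not slack, all $c_{jm}$ with $j\ne m$ vanish almost surely. Therefore

$$e_j-\nabla f_j=\rho_j+\sum_{k\text{ slack, before }j\text{ in }\omega'}c_{jk}\,\rho_k\qquad\text{almost surely}.$$

For an edge $i\to j$ of the model, either $R_{ji}\ne0$, or $R_{ki}\ne0$ for some slack $k$ before $j$ in $\omega'$. In the first case, any order of the stated form puts $i$ before $j$. In the second, $j$ is not an ancestor of $k$, so such an order puts $k$ before $j$, and it puts $i$ no later than $k$. Every order of the stated form is thus safe.

Finally, (a) makes the sets $B_t$ in Algorithm 1 nested. They are closed under taking ancestors, so Step 4 produces an order of this form. □

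*Proof of Corollary 3.3.* If $i\in\mathrm{pa}(j)$ and $C_j$ is nonsingular on $\mathrm{pa}(j)$, then $x^\top C_jx$ is bounded away from zero when $x_i=1$. By Eq. 6, $i$ is slack in every valid order. The model has valid orders placing the two given nodes either way. Lemma A.2(ii) then gives fitting models with an edge between them in each direction. □

### B.3 Proofs for Section 4

*Proof of Theorem 4.1.* After a set $P$ has been eliminated from $F^{-1}$, the remaining diagonal entries are $v(\cdot\mid P)$. Take a valid order of any fitting model, and let $i$ be its first node outside $P$. All predecessors of $i$ lie in $P$, so $v(i\mid P)\le1$. The chosen node therefore has conditional variance at most 1, and Step 1 is admissible. Theorem 3.2 gives correctness.

Inversion, elimination, and transitive closure each cost $O(d^3)$. Since $\mathrm{nd}(i)$ is closed under taking ancestors,

$$v(j\mid\mathrm{nd}(i))=\sum_{m\notin\mathrm{nd}(i)}(R^{-1})_{jm}^2/\lambda_m .$$

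Testing (b) thus costs $O(d)$ per edge. □

For the stability claim in Section 7, write $\hat v=v_{\hat F^{-1}}$, let $j$ be the chosen node, and take $i$ as above. Then

$$v(j\mid P)\le b\,\hat v(j\mid P)\le b\,\hat v(i\mid P)\le (b/a)\,v(i\mid P)\le b/a .$$

*Proof of Proposition 4.2.* Let $n=d-1$. Take $X_1=\epsilon_1$, $X_2=X_1/2+\epsilon_2$, and

$$X_i=X_{i-1}+\epsilon_i\quad(3\le i\le n),\qquad X_d=(X_n-X_{n-1})^2+\epsilon_d .$$

The last mechanism has gradient $2\epsilon_n(e_n-e_{n-1})$. In the natural order, $R=A$, $\lambda_n=5$, and all other pivots equal 1. The graph $\mathcal G_\omega$ is the chain $1\to\dots\to n$ with $d$ isolated. Condition (a) holds because only $n$ is slack. Condition (b) holds because $v(i+1\mid\mathrm{nd}(i))$ equals $5/4$ for $i=1$ and $1+1/\lambda_{i+1}$ otherwise.

The diagonal of $F$ is $(5/4,2,\dots,2,6,5,1)$. SSTS removes $d$, which changes no other entry, and then removes 1. Each removal at the start of the chain changes only the next diagonal entry and strictly lowers it. Hence SSTS continues with $2,\dots,n-2$. Each of the nodes $1,\dots,n-2$ is placed after its child, which gives $d-3$ reversals. □

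### B.4 Proof of Theorem 5.1

**Construction.** Let $D$ have $n$ vertices, and fix one vertex $s$. We define an undirected graph $\Gamma$.

Its *band* has nodes $b_1,\dots,b_N$, where $N=4n+12$, and all edges $b_ib_{i+1}$ and $b_ib_{i+3}$. The $2n$ nodes $b_8,b_{10},\dots,b_{4n+6}$ are *hubs*. Name them $h_y,h'_y$ for $y\in D$. For each $y$, add two nodes $o_y,k_y$ and the following edges:

- $k_yh_y$;
- $o_yh_x$ for each arc $x\to y$, and also $o_yh'_y$ if $y$ has indegree one;
- $o_yk_y$ if $y\ne s$, and $o_sb_N$ if $y=s$.

There are $d=N+2n$ nodes and $(2N-4)+4n=2d-4$ edges. Each $o_y$ has degree 3, and all degrees are at most 7. The band is bipartite, and no added node has two adjacent neighbors. So $\Gamma$ is triangle-free.

Let $W$ be the identity matrix, except that its block $W_0$ on $b_1,\dots,b_5$ is the precision of a five-step standard Gaussian random walk. The covariance of that walk has trace 15, and $W$ has absolute row sums at most 4. Thus $I/15\preceq W\preceq4I$. With $w=1/300$, set

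$$F_D=W+w\operatorname{Adj}(\Gamma)+14w\,(I-e_{k_s}e_{k_s}^\top).$$

The off-diagonal support is $\Gamma$. The minimum diagonal entry is 1 and is attained only at $k_s$. The condition number is at most $(4+21w)/(1/15-7w)<100$.

**Every compatible order gives a cycle.** Fix a fitting model and a valid order. The *family* of a node consists of the node and its parents. By Eq. 2, each edge of $\Gamma$ lies within a family.

Any three nodes span at most two edges. The first three families lie within the first three nodes, and there are $d-3$ other families. Since $2d-4=2+2(d-3)$, each of these other families spans exactly two edges. These pairs, together with the edges on the first three nodes, partition the edges of $\Gamma$.

Remove nodes from the last to the fourth. With each node, delete the two edges of its family. When $j$ is removed, all its remaining edges belong to its own family, and the family's two edges form a path. There are two possibilities:

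- $j$ has current degree 2, and its neighbors are its parents.
- $j$ has current degree 1, and its parents are its neighbor $u$ and another current neighbor of $u$.

Call a node *exposed* if it is $k_s$ or a parent of a removed node. Only exposed nodes can be removed, because $k_s$ is the only leaf. An unexposed node has lost no edges.

Consider a state in which the band is intact, $k_x$ has only its edge to $h_x$, and all other remaining exposed nodes are hubs. The initial state has this form with $x=s$. Hubs have degree at least 4, so $k_x$ is removed next. This deletes $k_xh_x$ and a second edge at $h_x$.

The second edge cannot be a band edge. Both its endpoints would have indices in $[5,N-3]$, and hence band degree 4 before deletion. Afterward every exposed node would have degree at least 3, and removal could not continue.

So the second edge is $h_xo_y$ for an arc $x\to y$. Now $o_y$ has degree 2 and is the only exposed non-hub, so it is removed next. If $y\ne s$, this restores the state above with $y$ in place of $x$. Each $o_y$ is removed at most once. The process therefore traces a directed cycle from $s$, ends by removing $o_s$, and exposes $b_N$.

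Now suppose the remaining band is $b_1,\dots,b_i$ with all its edges, where $i\ge6$, and the exposed nodes are among $b_i,b_{i-1},b_{i-2}$ and the hubs. Each $b_m$ with $4\le m<i$ has the three neighbors $b_{m+1},b_{m-1},b_{m-3}$. Hence $b_i$ is removed next. It can have no remaining edge outside the band, and its parents are $b_{i-1},b_{i-3}$. By induction, $b_N,\dots,b_6$ are removed consecutively.

If a vertex $x$ were missing from the cycle, $h_x$ would still have its edge to $k_x$ at its turn. This is impossible, so the cycle is Hamiltonian.

It remains to order the first five nodes, which are $b_1,\dots,b_5$. Let $F_0$ be their principal block. Equation 6, applied to vectors supported on these nodes, shows that the pivots of $F_0$ are at least 1. These nodes induce a graph of maximum degree 3, so $F_0\preceq W_0+17wI\prec2W_0$. Therefore

$$v_{F_0^{-1}}(b_j\mid b_1,\dots,b_i)>(j-i)/2\qquad(0\le i<j\le5).$$

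No index can be skipped, so the order begins $b_1,\dots,b_5$. If the cycle is $s,x_1,\dots,x_{n-1}$, the whole order is

$$b_1,\dots,b_N,\ o_s,\ k_{x_{n-1}},o_{x_{n-1}},\ \dots,\ k_{x_1},o_{x_1},\ k_s.\tag{7}$$

**Every cycle gives a model.** Given a Hamiltonian cycle, assign to each $k_y$ and $o_y$ the parents found in the removal process. Give $b_i$ the parents $b_{i-1},b_{i-3}$ for $i\ge4$, and the single parent $b_{i-1}$ for $i=2,3$. Each edge of $\Gamma$ lies in exactly one family.

Write $F=F_D$. For distinct parents $i,i'$ of $j$, set

$$A_{ji}=F_{ji},\qquad (C_j)_{ii'}=F_{ii'}-F_{ji}F_{ji'},$$

using only the first equation when $j$ has one parent. These choices reproduce all off-diagonal entries in Eq. 2. Also $|(C_j)_{ii'}|\le w$. For $j=k_x$, the first term is $w$ and the product is zero. Otherwise the first term is zero and the product has magnitude at most $w$.

Each $i\ne k_s$ has between one and seven children, because each child's family contains a different edge at $i$. To reproduce the diagonal we need

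$$\sum_{j\in\mathrm{ch}(i)}(C_j)_{ii}=F_{ii}-1-\sum_{j\in\mathrm{ch}(i)}F_{ji}^2 .$$

The right side is at least $14w-7w^2\ge7w$. For $b_1,\dots,b_4$, this uses $W_{ii}=2$ to absorb the term $(1-w)^2$. Divide the right side equally among the children. Then $(C_j)_{ii}\ge w$ on every edge, so each $C_j$ is positive semidefinite.

Lemma A.1 gives a fitting model with all the specified edges. Each node in Eq. 7 is a parent of the next, so this is its only valid order. □

### B.5 Proof of Theorem 5.2

**Construction.** Let the literals be $a_t,\bar a_t$ for $t\in[n]$. Add the clauses $\{a_t,\bar a_t\}$, and let $m$ be the total number of clauses. The *middle nodes* are the literals and two nodes $c,c'$. Put

$$q=2n+2,\qquad L=48nm,\qquad B=2Lnq,\qquad \delta=1/(4B^2),\qquad \theta=5q^2/\delta^2 .$$

In $\mathbb R^q$, let $g=e_c+2e_{c'}$ and $h=2e_c-e_{c'}$, so that $h^\top g=0$. For $t\in[n]$ and each clause $S$, define

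$$u_0=\tfrac34g,\qquad u_t=\tfrac34\sum_{s\ge t}(e_{a_s}+e_{\bar a_s}+Lg),\qquad u_S=\tfrac4L(\mathbf 1_S+Lg),$$

$$\ell_t=\tfrac34\Big(2h+\sum_{s\le t}(e_{a_s}-e_{\bar a_s})\Big).$$

Let $K_-=\delta I+\sum uu^\top$, where the sum runs over all the vectors $u$ above. Let $K_+=(\delta I+\sum_t\ell_t\ell_t^\top)^{-1}$. Add two nodes $r,l$. In blocks indexed by $r$, the middle nodes, and $l$, set

$$F=(1+4\theta)\oplus K_-^{-1}\oplus1,\qquad \Sigma=1\oplus K_+\oplus(1+\theta).$$

These matrices are rational, and their eigenvalues and reciprocal eigenvalues are polynomially bounded.

**Every compatible order gives a solution.** A fitting model has $\sigma^{-2}\le F_{ll}=1$ and $\sigma^2\le\Sigma_{rr}=1$, so $\sigma=1$. Its valid orders satisfy Eq. 5. The left inequality follows from Theorem 3.1. The right one holds because $\epsilon_i$ is independent of the predecessors of $i$.

By block diagonality, the induced order on the middle nodes satisfies $v_{K_-}\le1\le v_{K_+}$. Say that a vector *starts* at the earliest node of its support and *ends* at the latest. The two formulas in Eq. 3 give, for each middle node $i$,

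$$\sum_{u\text{ starts at }i}u(i)^2\le1,\qquad \sum_{\ell_t\text{ ends at }i}\ell_t(i)^2\le1.\tag{8}$$

Let $y_t$ be the earlier and $z_t$ the later of $a_t,\bar a_t$. Since $u_0(c')=3/2$, the node $c$ precedes $c'$. The vector $u_n$ cannot start at $c$ or $c'$, so it starts at $y_n$.

If $u_{t+1}$ starts at $y_{t+1}$, then $u_t$ starts at $y_t$ or $y_{t+1}$. The second choice violates Eq. 8, because $2(3/4)^2>1$. Likewise $\ell_1$ must end at $z_1$, and inductively $\ell_t$ ends at $z_t$. The middle order is therefore

$$y_1,\dots,y_n,\ c,\ c',\ z_1,\dots,z_n.\tag{9}$$

Since $v_{K_-}(c\mid y_1,\dots,y_n)\le1$, some vector $x=e_c-L\sum_t\alpha_te_{y_t}$ has $x^\top K_-x\le1$. For each clause $S$,

$$|x^\top u_S|=4\,\Big|1-\sum_{t:\,y_t\in S}\alpha_t\Big|\le1 .$$

The clauses $\{a_t,\bar a_t\}$ give $\alpha_t\ge3/4$. Every clause must then contain exactly one $y_t$. Declaring the $y_t$ true solves the system.

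**A linear model between the two bounds.** Conversely, let $y_t$ and $z_t$ be the true and false literals of a solution. Define a $q\times q$ matrix $U$ by its rows:

$$y_t:\ e_{y_t}-e_{y_{t-1}},\qquad c:\ e_c-L\sum_te_{y_t},\qquad c':\ -h,\qquad z_t:\ \pm\tfrac43\ell_t .$$

Here $e_{y_0}=0$, and the sign makes the diagonal entry 1. The matrix is unit triangular in the order of Eq. 9. Put $T=U^{-1}$. The solution of $Ux=\xi$ is

$$x_{y_t}=\sum_{s\le t}\xi_{y_s},\qquad x_c=\xi_c+L\sum_tx_{y_t},\qquad x_{c'}=\xi_{c'}+2x_c,\qquad x_{z_t}=x_{y_t}+\xi_{z_t}\pm\xi_{z_{t-1}},$$

with $\xi_{z_0}=2\xi_{c'}$. All entries of $U$ and $T$ have magnitude at most $2Ln$, so both spectral norms are at most $B$.

Direct multiplication gives $Uu_0=\frac34e_c$, $Uu_t=\frac34e_{y_t}$, and $T^\top\ell_t=\pm\frac34e_{z_t}$.

Each clause has exactly one true literal, so $U(\mathbf 1_S+Lg)$ vanishes at $c$. It also vanishes at $c'$. Its entries have magnitude at most 1 at each $y_t$ and at most 4 at each $z_t$. Hence $\sum_S\|Uu_S\|^2\le16\cdot17nm/L^2<1/8$. It follows that

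$$UK_-U^\top\preceq\big(\tfrac14+\tfrac9{16}+\tfrac18\big)I\prec I,\qquad T^\top K_+^{-1}T\preceq\big(\tfrac14+\tfrac9{16}\big)I\prec I .$$

Equivalently,

$$K_-\prec TT^\top\prec K_+.\tag{10}$$

**Exact realization.** Let $H_k$ be the orthonormal Hermite polynomials for the standard Gaussian, so that $H_k'=\sqrt k\,H_{k-1}$. By Eq. 10 we may define

$$\mu=(K_+-TT^\top)^{1/2}(H_2,H_4,\dots,H_{2q})^\top,\qquad Q=(T^\top K_-^{-1}T-I)^{1/2}.$$

Let $\psi=\beta H_3+\gamma H_5$. With independent standard Gaussian $Z$, $\xi\in\mathbb R^q$, and $\epsilon_l$, set

$$X_r=Z,\qquad X_{\rm mid}=\mu(Z)+T\xi,\qquad X_l=\tfrac12\xi^\top Q\xi+\psi(Z)+\epsilon_l .$$

Since $\xi=U(X_{\rm mid}-\mu(X_r))$, this is a model of the form in Eq. 1 with polynomial mechanisms. One valid order is $r$, then Eq. 9, then $l$.

Hermite orthogonality and the vanishing third moments of $\xi$ give

$$\operatorname{Cov}(X)=1\oplus K_+\oplus(1+\kappa_0+\beta^2+\gamma^2),\qquad \kappa_0=\tfrac12\operatorname{tr}Q^2 .$$

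Let $J=[-\mu'(Z),\ I]$. In the coordinates $(x_r,x_{\rm mid})$, the Jacobian of $\xi$ is $UJ$. The gradient of the last mechanism is $J^\top U^\top Q\xi+\psi'(Z)e_r$, which has mean zero. By Eq. 2, the Fisher block on these coordinates is

$$(1+\mathbb E\psi'^2)\,e_re_r^\top+\mathbb E\big[J^\top U^\top(I+Q^2)UJ\big].$$

We have $U^\top(I+Q^2)U=K_-^{-1}$ and $\mathbb E\mu'=0$. The Fisher matrix is therefore

$$(1+\kappa_1+3\beta^2+5\gamma^2)\oplus K_-^{-1}\oplus1,\qquad \kappa_1=\mathbb E[\mu'^\top K_-^{-1}\mu'] .$$

Both matrices equal their targets if

$$2\beta^2=\theta+\kappa_1-5\kappa_0,\qquad 2\gamma^2=\theta-\kappa_1+3\kappa_0 .$$

The right sides are nonnegative, because $\kappa_0\le qB^2/(2\delta)\le\theta/5$ and $\kappa_1\le2q\operatorname{tr}(K_+)/\delta\le2q^2/\delta^2\le\theta$.

Finally, Eq. 10 shows that every middle node has $\Sigma_{ii}>1$ and $F_{ii}>1$. So $r$ is first and $l$ is last in every compatible order, and these orders correspond bijectively to solutions. In the constructed model, each node of Eq. 9 is a parent of the next. Its valid order is thus unique. □

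### B.6 Proofs of Corollary 5.3 and Proposition 5.4

*Proof of Corollary 5.3.* We first reduce circuit satisfiability to each source problem, with a polynomial-time bijection between solutions.

The MIT Hardness Group (2024) gives such a reduction from every NP search problem to Hamiltonian cycles in directed grid graphs of maximum total degree three. If a vertex has indegree or outdegree zero, there is no cycle and the circuit is unsatisfiable. Otherwise Theorem 5.1 applies.

For exactly-one systems, encode each gate $z=\mathrm{NAND}(x,y)$ by four new variables and the clauses

$$\{q_{00},q_{01},q_{10},q_{11}\},\quad\{\bar x,q_{10},q_{11}\},\quad\{\bar y,q_{01},q_{11}\},\quad\{z,q_{11}\}.$$

These force $q_{xy}$ to be the only true new variable and give $z$ its correct value. A singleton clause makes the output true.

In both settings, compatible orders now correspond to satisfying assignments. Running an algorithm within its time bound, decoding its output, and checking the assignment proves part 1.

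Each compatible order is the only valid order of some fitting model. A safe order therefore exists exactly when there is one solution. Given a circuit $\phi(x)$, the circuit $(t\wedge\phi(x))\vee(\neg t\wedge[x=0])$ is satisfiable, and it has one solution exactly when $\phi$ has none. This proves part 2.

Valiant & Vazirani (1986) give a randomized polynomial-time map that preserves unsatisfiability and makes a satisfiable instance uniquely satisfiable with inverse-polynomial probability. Apply this map, run an algorithm as in part 3, and check the decoded assignment. Polynomially many repetitions place satisfiability in RP. □

*Proof of Proposition 5.4.* It suffices to decide, for each ordered pair, whether some fitting model has that edge. The safe orders are the topological orders of the union of these edges.

For a DAG with at most one parent per node, define the surplus $s_i=F_{ii}-1-\sum_{j\in\mathrm{ch}(i)}F_{ij}^2$. By Eq. 2 and Lemma A.1, it is the graph of a fitting model exactly when the following hold:

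- Every pair $i\ne j$ with $F_{ij}\ne0$ is adjacent.
- Every surplus is nonnegative, and every leaf has surplus zero.
- If $i$ has a child $j$ with $F_{ij}=0$, then $s_i>0$.

To test $a\to b$, add the pair $\{a,b\}$ to the off-diagonal support of $F$. The result must be a forest, say with $t$ trees. Each tree must be directed away from one root, and any further edge must enter the root of another tree. The surpluses in a tree depend only on its root.

Allow a root if those surpluses are nonnegative. In the tree containing $a$, also require the direction $a\to b$, and require $s_a>0$ if $F_{ab}=0$. Reject if some tree has no allowed root.

A node with positive surplus and no child in its tree needs a further edge. In each tree, choose an allowed root that minimizes the number of such nodes. At most $t-1$ further edges can be added, so reject if the total exceeds $t-1$.

Otherwise list the trees containing such nodes first, and enumerate those nodes tree by tree. Join the $k$-th node to the root of tree $k+1$. That node lies in a tree of index at most $k$, so the result is acyclic. It meets all three conditions and contains $a\to b$. □
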